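\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\mdp}{\mathcal{M}}
\newcommand{\mec}{\mathcal{N}}
\newcommand{\product}{\mathcal{P}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\maec}{\mathsf{maec}^*}
\newcommand{\sinit}{s_{\mathrm{init}}}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\LARGE\bf A Short Proof of Optimality for MDP Control\\
with Temporal Logic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a finite Markov decision process with non-negative costs and a
Linear Temporal Logic specification that includes a surveillance task and
can be satisfied with probability one. Svore\v{n}ov\'a, \v{C}ern\'a and
Belta constructed a strategy that satisfies the specification almost surely
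and, among all strategies that do so, minimizes the expected average cost
per surveillance cycle. We give a short, self-contained proof of their
theorem. One linear program per accepting end component replaces their
state elimination, and one martingale identity gives both the value of the
strategy and the matching lower bound. The proof also allows a simpler
switching schedule and shows that the expected cost per cycle after $n$
steps is within $O(n^{-1/2})$ of the optimum.
\end{abstract}

\section{INTRODUCTION}

A controller for a Markov decision process (MDP) often has to be both
correct and economical. A patrolling robot, for instance, must obey a
mission written in Linear Temporal Logic (LTL) while spending little fuel
between consecutive inspections. The second requirement is measured by the
average cost per cycle (ACPC). The two can conflict, since the cheapest way
to repeat inspections may neglect the rest of the mission.

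Ding et al.~\cite{ding} introduced this problem and solved it optimally
under additional conditions. Svore\v{n}ov\'a, \v{C}ern\'a and
Belta~\cite[Thm.~1]{scb} removed the conditions. Their strategy moves to a
suitable end component and then plays rounds, in which a short phase serves
the mission and a long phase minimizes the cost. The rounds come from the
work of Chatterjee and Doyen on mean-payoff parity objectives~\cite{cd}.
The analysis in~\cite{scb} eliminates the non-surveillance states one at a
time, which can create exponentially many actions. It then applies
average-cost theory to the reduced MDP, imports a concentration property,
and estimates round $i$ with probability $1-1/i$. More recently, Chen et
al.~\cite{chen} obtained stationary $\epsilon$-optimal strategies for a
surveillance task and a ratio whose denominator grows at every step.

This paper proves the theorem of~\cite{scb} without any of those four
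steps. A linear program assigns a non-negative \emph{slack} to each action
of an end component, in such a way that, up to a bounded term,
\[
\text{cost}=\text{optimal rate}\times\text{cycles}
+\text{slack}+\text{martingale}.
\]
No strategy that keeps completing cycles can beat the optimal rate, because
slack is non-negative. The strategy in rounds attains it, because in $n$
steps it is interrupted $O(\sqrt n)$ times and each interruption adds
bounded expected slack. The argument includes two points that~\cite{scb}
leaves implicit: the comparison with arbitrary strategies when costs may
vanish, and the passage to the expectation of an unbounded ratio.

The tools are known. Linear programs for ratio objectives go back to
Derman~\cite{derman} and appear in~\cite{dealfaro,vej,chen}. Our dual
constraint is the inequality form of the ACPC optimality condition
in~\cite{ding}. Splitting a cost into slack and a martingale is classical
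in adaptive control~\cite{mandl}, and charging a constant for each change
of strategy is familiar from regret analysis~\cite{jaksch}. Our
contribution is the short proof that results from combining them.

Sec.~\ref{sec:prelim} lists the standard facts we use, and
Sec.~\ref{sec:problem} states the problem. Sec.~\ref{sec:solution} contains
the strategy and the proof, and Sec.~\ref{sec:case} works through a small
example.

\section{Preliminaries}\label{sec:prelim}

\subsection{MDP Control}

An MDP has a finite state set $S$, an initial state $\sinit$, finite
non-empty action sets $A(s)$, transition probabilities $\prob(s,a,s')$ and
costs $g(s,a)\ge0$. A \emph{pair} is a tuple $(s,a)$ with $a\in A(s)$, and
$g_{\max}$ is the largest cost. For a function $h$ on states, put
$\prob h(s,a)=\sum_{s'}\prob(s,a,s')h(s')$.

A \emph{strategy} chooses an action after each history $s_0a_0\ldots s_n$.
Martingales and stopping times refer to these histories. The strategies we
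construct are deterministic, while their competitors may randomize. A
strategy is \emph{memoryless} if it depends only on $s_n$, and
\emph{finite-memory} if a finite automaton implements it. In both cases it
induces a finite Markov chain.

\begin{definition}
An \emph{end component} (EC) is a non-empty set $\mec$ of pairs such that
the set $S_\mec$ of their states contains all their successors and is
strongly connected by them.
\end{definition}

Besides linear programming duality, optional stopping and Fatou's lemma, we
use four textbook facts. See~\cite[Ch.~10]{bk} and~\cite{dealfaro} for the
first three and~\cite{williams} for the last.

\begin{itemize}
\item[(F1)] Under any strategy, the pairs used infinitely often form an EC
almost surely.
\item[(F2)] For any target set, some deterministic memoryless strategy
maximizes the probability of reaching it from every state.
\item[(F3)] In a finite Markov chain, a set that is reachable from every
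state is reached within a fixed number of steps with probability bounded
away from zero, and hence in finite expected time. In particular, a
recurrent class is entered in finite expected time. Each of its states is
then visited with positive limiting frequency.
\item[(F4)] If $(Y_m)$ is a submartingale with $|Y_{m+1}-Y_m|\le b$, then
for $y>0$,
\[
\Pr(Y_m-Y_0\le-y)\le e^{-y^2/(8mb^2)}.
\]
This is Azuma's inequality for the martingale part of $Y$. By
Borel--Cantelli, $\liminf Y_m/m\ge0$ almost surely.
\end{itemize}

\subsection{Linear Temporal Logic}

An LTL formula over the state labels of an MDP $\mdp$ can be translated
into a deterministic Rabin automaton. Running the automaton alongside
$\mdp$ gives the product MDP $\product$~\cite{bk}. Its acceptance condition
$Acc$ is a family of tuples $(B,G)$ of state sets. A run is
\emph{accepting} if, for one of them, it visits $B$ finitely often and $G$
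infinitely often. Strategies of $\mdp$ and $\product$ correspond to each
other, costs are preserved, and a run satisfies the formula exactly when
the corresponding run of $\product$ is accepting. We therefore work in
$\product$, restricted to the states reachable from $\sinit$.

\begin{definition}
A \emph{maximal accepting end component} (MAEC) for $(B,G)\in Acc$ is an EC
that is maximal under inclusion among the ECs that avoid $B$ and meet $G$.
\end{definition}

By (F1), almost every accepting run \emph{settles} in some MAEC, meaning
that it eventually uses only pairs of that MAEC.

\section{Problem Formulation}\label{sec:problem}

The specification is
$\phi=\varphi\wedge\mathbf{GF}\,\pi_{\mathrm{sur}}$, where $\varphi$ is any
LTL formula. Let $T$ be the set of \emph{surveillance states} of
$\product$, those labeled $\pi_{\mathrm{sur}}$. Every accepting run from
$\sinit$ visits $T$ infinitely often. Every MAEC meets $T$, because some
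run from $\sinit$ stays in it eventually and visits all its states
infinitely often.

A step into $T$ \emph{completes a cycle}. Put
\[
K_n=\sum_{k<n}g(s_k,a_k),\qquad H_n=\sum_{k<n}\one_T(s_k),
\]
and $R_n=K_n/(1+H_n)$. The ACPC value of a strategy $C$ is
\[
V_C=\limsup_{n\to\infty}\E^C R_n,
\]
where the run starts in $\sinit$. Up to a shift of $n$, this is the
criterion of~\cite{scb}.

\begin{problem}\label{prob}
Among the strategies that satisfy $Acc$ almost surely, find one with the
least value $V_C$.
\end{problem}

\section{Solution}\label{sec:solution}

The strategy of~\cite{scb} has three components: $C_0$ selects an MAEC
$\mec$, $C^V_\mec$ minimizes the cost in $\mec$, and $C^\phi_\mec$ ensures
acceptance. We define each by the property for which it is computed
in~\cite{scb}, and prove that it exists. The theorem then holds for every
choice of components with these properties.

\subsection{Selecting an MAEC}\label{sec:select}

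Each MAEC $\mec$ has a value $V^*_\mec\ge0$, defined in the next
subsection. Let $W$ be the set of states from which some strategy reaches
the union of the MAECs almost surely. Let $\product'$ consist of $W$ and
the pairs at states of $W$ whose successors all lie in $W$. Then
$\product'$ contains every MAEC, and from each of its states an MAEC can be
reached within $\product'$.

An almost-surely accepting strategy still reaches an MAEC almost surely
after any history of positive probability. It therefore stays in
$\product'$. Thus Problem~\ref{prob} is infeasible if $\sinit\notin W$, and
we assume $\sinit\in W$.

For each MAEC $\mec$, add to $\product'$ an action $\alpha_\mec$ that is
available on $S_\mec$ and stops the process at price $V^*_\mec$. Let $w(s)$
be the least expected price from $s$ among the strategies that stop almost
surely. Let $C_0$ be a memoryless strategy that stops almost surely and
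attains $w$ from every state.

To see that $C_0$ exists, take $\kappa$ larger than all prices, and let
$\alpha_\mec$ lead to a goal with probability $1-V^*_\mec/\kappa$ and to a
sink otherwise. The strategy given by (F2) reaches the goal with positive
probability from every state, so it stops almost surely by (F3). Among such
strategies, maximizing the probability of the goal is the same as
minimizing the expected price.

Let $\maec$ be the set of MAECs $\mec$ for which $C_0$ plays $\alpha_\mec$
at some state. Play $C_0$ from $\sinit$ until the first time $\tau$ at
which the state lies in a member of $\maec$. Select any such member, and
call its value $\Lambda$.

\begin{proposition}\label{prop:select}
We have $w(s)\le\prob w(s,a)$ for all pairs of $\product'$, and
$w\le V^*_\mec$ on every MAEC $\mec$. Moreover, $\E\tau<\infty$ and
$\E\Lambda=w(\sinit)$.
\end{proposition}

\begin{proof}
The inequalities hold because one may play any available action first and
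continue with $C_0$. They are equalities for the actions of $C_0$. So if
$\mec\in\maec$, the maximum of $w$ on $S_\mec$ is $V^*_\mec$. By
$w\le\prob w$, this maximum propagates to successors in $\mec$, and hence
to all of $S_\mec$. Thus $\Lambda=w(s_\tau)$. Finally, $\E\tau<\infty$ by
(F3), and $w(s_{n\wedge\tau})$ is a bounded martingale.
\end{proof}

\subsection{The optimal cost per cycle in an MAEC}

Fix an MAEC $\mec$.

\begin{definition}
A \emph{cycle strategy} is a finite-memory strategy in $\mec$ that, from
every state, visits $T$ infinitely often almost surely, and that from each
visit to a state $t\in T$ until the next visit to $T$ follows a memoryless
strategy depending only on $t$. Its value at $t\in T\cap S_\mec$ is
\[
J(t)=\limsup_{m\to\infty}\E_t K_{\theta_m}/m,
\]
where $\theta_m$ is the time at which the $m$-th cycle is completed. It is
\emph{optimal} if it minimizes $J(t)$ for every such $t$.
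\end{definition}

Started in $T$, cycle strategies are the stationary strategies of the
reduced MDP of~\cite{scb}, and $J$ is their average cost per stage. So
$C^V_\mec$ is an optimal cycle strategy and $V^*_\mec$ is its value. We
show directly that such a strategy exists and that its value does not
depend on $t$.

\begin{proposition}\label{prop:lp}
There are $\lambda\ge0$ and $h\colon S_\mec\to\mathbb R$ such that the
\emph{slack}
\[
d(s,a)=g(s,a)-\lambda\one_T(s)+\prob h(s,a)-h(s)
\]
is non-negative on $\mec$, and such that some memoryless cycle strategy has
finite expected total slack from every state.
\end{proposition}

\begin{proof}
Minimize $\sum x(s,a)g(s,a)$ over the vectors $x\ge0$ on $\mec$ that
satisfy $\sum_{s\in T,\,a}x(s,a)=1$ and
\begin{equation}\label{eq:flow}
\sum_a x(s',a)=\sum_{s,a}x(s,a)\prob(s,a,s'),\quad s'\in S_\mec.
\end{equation}
The program is feasible: choose the actions of $\mec$ uniformly at random
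and rescale the stationary distribution. Its objective is non-negative. The
dual program maximizes $\lambda$ subject to $d\ge0$. Take optimal solutions
$x$ and $(\lambda,h)$. Then $\lambda\ge0$, and $d=0$ on the support of $x$
by complementary slackness.

Pick $t\in T$ with $x(t,a)>0$ for some $a$. Let $U$ consist of $t$ and the
states from which $t$ can be reached using pairs in the support of $x$. No
flow of $x$ enters $U$ from outside, so by~\eqref{eq:flow} none leaves it.
At $t$, play $a$. Elsewhere in $U$, play the first action of a shortest
path to $t$ within the support. Outside $U$, play the first action of a
shortest path to $U$ within $\mec$. Now $t$ is reachable from every state,
so this is a cycle strategy. It enters $U$ in finite expected time, stays
there, and incurs no slack there.
\end{proof}

Summing the definition of $d$ along a run in $\mec$ gives the identity on
which the rest of the proof is based:
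\begin{equation}\label{eq:id}
K_n-\lambda H_n=D_n+M_n+h(s_0)-h(s_n).
\end{equation}
Here $D_n=\sum_{k<n}d(s_k,a_k)$ is non-decreasing, and
\[
M_n=\sum_{k<n}\bigl(h(s_{k+1})-\prob h(s_k,a_k)\bigr)
\]
is a martingale with bounded increments under every strategy.

\begin{proposition}\label{prop:cycle}
Optimal cycle strategies exist and have value $V^*_\mec=\lambda$ at every
$t\in T\cap S_\mec$. Each of them has $\E_sD_\infty<\infty$ for all
$s\in S_\mec$.
\end{proposition}

\begin{proof}
Start a cycle strategy at $t\in T\cap S_\mec$. Then $H_{\theta_m}=m$, and
$\E\theta_m<\infty$ by (F3). Optional stopping in~\eqref{eq:id} gives
\[
\E K_{\theta_m}=\lambda m+\E D_{\theta_m}+O(1).
\]
If some reachable recurrent state of the induced chain has positive slack,
then $\E D_{\theta_m}\ge\E D_m$ grows linearly, and $J(t)>\lambda$.
Otherwise $\E D_\infty<\infty$ and $J(t)=\lambda$. The strategy of
Prop.~\ref{prop:lp} is of the second kind for every $t$, and therefore so
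is every optimal one. From any other initial state, $T$ is reached in
finite expected time.
\end{proof}

We next compare $\lambda$ with arbitrary strategies. These may linger on
pairs of cost zero, so an error of size $o(n)$ in~\eqref{eq:id} could
outweigh both $K_n$ and $H_n$. The remedy is to count only the steps that
increase one of the two.

\begin{proposition}\label{prop:lower}
Under any strategy for $\product$ that almost surely visits $T$ infinitely
often, almost every run that settles in $\mec$ satisfies
$\liminf R_n\ge V^*_\mec$.
\end{proposition}

\begin{proof}
Extend $h$ by zero, and raise the costs of the pairs outside $\mec$ until
$d\ge0$ on all of $\product$. On a run that settles in $\mec$ this affects
finitely many steps, so it does not change $\liminf R_n$, as
$H_n\to\infty$. Now~\eqref{eq:id} holds on all runs, and
$X_n=K_n-\lambda H_n+h(s_n)$ is a submartingale.

Call step $k$ \emph{active} if $g(s_k,a_k)+\one_T(s_k)>0$. Let $\sigma_0=0$
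and let $\sigma_m$ be the time just after the $m$-th active step. These
stopping times are almost surely finite. Inactive steps change only the
term $h(s_n)$, so for $\sigma_m\le n\le\sigma_{m+1}$,
\[
|X_n-X_{\sigma_m}|\le g_{\max}+\lambda+2\max|h|.
\]
By optional stopping, $(X_{\sigma_m})$ is a submartingale with bounded
increments, and (F4) gives $\liminf X_{\sigma_m}/m\ge0$ almost surely.

The number of active steps before time $n$ tends to infinity and is at most
a constant times $K_n+H_n$. Hence, almost surely, for every $\epsilon>0$
and all large $n$,
\[
K_n-\lambda H_n\ge-\epsilon(K_n+H_n).
\]
This says $K_n/H_n\ge(\lambda-\epsilon)/(1+\epsilon)$, and the claim
follows since $H_n\to\infty$.
\end{proof}

\subsection{Acceptance in an MAEC}

Let $\mec$ be an MAEC for $(B,G)$. We take for $C^\phi_\mec$ any memoryless
strategy in $\mec$ that reaches $G$ almost surely from every state. By
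(F3), following shortest paths to $G$ is one such strategy. The
cost-minimizing choice made in~\cite{scb} is another.

\subsection{The strategy for $\product$ and its optimality}

The strategy $C_\product$ plays $C_0$ until time $\tau$ and selects $\mec$
as in Sec.~\ref{sec:select}. It then plays rounds $i=1,2,\ldots$, each with
two phases.
\begin{enumerate}
\item Play $C^\phi_\mec$ until the state is in $G$. Let $k_i\ge0$ be the
number of steps taken.
\item Start $C^V_\mec$ and play it until it has completed $l_i$ cycles.
\end{enumerate}
The integer $l_i\ge1$ may depend on the history up to the start of the
second phase. Unless all costs are zero, we require that, for a constant
$\gamma>0$,
\begin{equation}\label{eq:schedule}
l_i\ge\gamma i\quad\text{whenever }k_i>0.
\end{equation}
The schedules of~\cite{scb} have $l_i\ge i\,k_i\,g_{\max}$ and so are
covered. The choice $l_i=i$ is covered as well.

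\begin{theorem}\label{thm}
Suppose that some strategy satisfies $Acc$ almost surely. Then $C_\product$
satisfies $Acc$ almost surely and minimizes the ACPC value among all
strategies that do. More precisely,
\[
\E^{C_\product}R_n=w(\sinit)+O(n^{-1/2}),
\]
while $\liminf\E^CR_n\ge w(\sinit)$ for every almost-surely accepting
strategy $C$.
\end{theorem}

\begin{proof}
\emph{Acceptance.} Almost surely $\tau$ is finite and every phase ends.
Each round visits $G$ and takes at least one step, and $B$ is not visited
after time $\tau$. So the run is accepting. If all costs are zero, then
$R_n=w=0$ and we are done. Assume from now on that they are not.

\emph{Lower bound.} Let $C$ be almost-surely accepting. It stays in
$\product'$, so $w(s_n)$ is a bounded submartingale by
Prop.~\ref{prop:select}. Almost every run settles in some MAEC $\mec$, and
then Props.~\ref{prop:select} and~\ref{prop:lower} give
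\[
\limsup w(s_n)\le V^*_\mec\le\liminf R_n.
\]
Applying Fatou's lemma on both sides,
\[
w(\sinit)\le\E\limsup w(s_n)\le\liminf\E R_n.
\]

\emph{Upper bound.} Consider $C_\product$. Define $D_n$ and $M_n$ from the
selected MAEC, summing only over $\tau\le k<n$. By~\eqref{eq:id}, there is
a constant $b$ with
\[
|K_n-\Lambda H_n|\le D_n+|M_n|+b(1+\tau).
\]
We have $\E\tau<\infty$, and $\E|M_n|\le(\E M_n^2)^{1/2}=O(\sqrt n)$.

To bound $D_n$, merge each round $i>1$ that has $k_i=0$ with the preceding
one. Such a round only restarts $C^V_\mec$ at a surveillance state, which
has no effect. Each resulting \emph{block} is thus a first phase followed
by uninterrupted play of $C^V_\mec$. By (F3) and Prop.~\ref{prop:cycle},
its expected slack, given the history at its start, is at most a constant.
For $j\ge2$, block $j$ begins with a round $i\ge j$ that has $k_i>0$, so it
lasts at least $\gamma j$ steps by~\eqref{eq:schedule}. Hence the number of
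blocks that begin before time $n$ has a deterministic bound $O(\sqrt n)$.
It follows that $\E D_n=O(\sqrt n)$, and so
\begin{equation}\label{eq:num}
\E|K_n-\Lambda H_n|=O(\sqrt n).
\end{equation}

It remains to divide by $1+H_n$. Apply (F3) in turn to $C_0$, $C^\phi_\mec$
and $C^V_\mec$. This gives constants $L$ and $p>0$ such that, after any
history under $C_\product$, a cycle is completed within $L$ steps with
probability at least $p$. Let $I_j$ indicate a completion at a time in
$((j-1)L,jL]$. The partial sums of $I_j-p$ form a submartingale, so (F4)
with $m=\lfloor n/L\rfloor$ gives
\[
\Pr(1+H_n\le pm/2)\le e^{-p^2m/32}.
\]
On this event we use the trivial bound $|R_n-\Lambda|=O(n)$. On its
complement we use~\eqref{eq:num} and
$R_n-\Lambda=(K_n-\Lambda H_n-\Lambda)/(1+H_n)$. Therefore
\[
\E|R_n-\Lambda|\le\frac{O(\sqrt n)}{pm/2}+O(n)\,e^{-p^2m/32}
=O(n^{-1/2}).
\]
Since $\E\Lambda=w(\sinit)$, the proof is complete.
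\end{proof}

\subsection{Complexity and discussion}

The proof also gives an algorithm. The MAECs and the set $W$ are found by
standard graph algorithms~\cite{bk}. Each MAEC then needs one linear
program, with one variable per pair, and $C_0$ needs one maximal
reachability problem. For rational data, the total time is polynomial in
the size of $\product$ and $Acc$. All three components can be taken
memoryless, and with $l_i=i$ the controller stores only the selected MAEC,
the phase and two counters.

The reduction algorithm of~\cite{scb} is one way to compute an optimal
cycle strategy. We neither use nor verify it, since Prop.~\ref{prop:lp}
supplies such a strategy directly. The additional requirement
$l_i\ge j(1/i)$ of~\cite{scb}, which comes from the concentration property,
can be dropped. The rule for ending rounds early, which~\cite{scb}
discusses after its theorem, is not analyzed here.

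\section{Case Study}\label{sec:case}

Let $\product$ have states $t,u,v$, with $\sinit=t$, $T=\{t\}$ and
$Acc=\{(\emptyset,\{v\})\}$. Its pairs form a single MAEC and are listed
below. The slack is computed for $\lambda=3$, $h(t)=0$ and $h(u)=h(v)=2$.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
pair & successor & cost & slack\\
\hline
$(t,\alpha)$ & $u$ & 1 & 0\\
$(t,\beta)$ & $v$ & 3 & 2\\
$(u,\alpha)$ & $t$ or $u$, equally likely & 1 & 0\\
$(u,\beta)$ & $u$ & 0 & 0\\
$(v,\alpha)$ & $t$ & 2 & 0\\
\hline
\end{tabular}
\end{center}
The flow $x(t,\alpha)=1$, $x(u,\alpha)=2$ has cost $3$, so it is optimal
and $V^*_\mec=3$. The strategy $C^V_\mec$ always plays $\alpha$ and never
returns to $v$.

Each round plays $\beta$ once at $t$ and so has slack $2$. A constant
schedule $l_i=l$ therefore costs $3+2/l$ per cycle. With $l_i=i$, the first
$r$ rounds spread slack $2r$ over $r(r+1)/2$ cycles, and the cost per cycle
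tends to $3$.

The example also shows why Prop.~\ref{prop:lower} assumes infinitely many
visits to $T$. Moving to $u$ and playing $\beta$ forever has no slack and
gives $R_n=1/2$ for all $n\ge1$, but it violates the specification.

\section{Conclusion}

We have reproved the theorem of Svore\v{n}ov\'a, \v{C}ern\'a and Belta for
finite MDPs with non-negative costs and an almost-surely satisfiable LTL
specification with a surveillance task. Both halves of the proof rest on
identity~\eqref{eq:id}. Slack is never negative, which gives the lower
bound, and rounds of growing length accumulate little of it, which gives
the upper bound.

\end{document}
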